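# Constant-Coefficient Regularization of the Proximal Point Algorithm and the Memory Needed for Strong Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear methods with constant coefficients that use one resolvent of a maximal monotone operator, with a fixed parameter, in each step. We prove that no such method storing finitely many vectors converges strongly to a zero for every maximal monotone operator that has one. If the method averages its whole past with fixed nonnegative weights of sum one, it converges strongly for all these operators exactly when the weights have infinite mean. We also give a constant-coefficient form of the modified regularization method. For suitable step size and weights, it converges strongly to the solution of a strongly monotone Lipschitzian variational inequality over the zero set. An example shows that infinite mean alone is not enough for this last result.

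## 1. Introduction

Let $H$ be a real Hilbert space and $T:H\to 2^H$ a maximal monotone operator whose zero set $S=T^{-1}(0)$ is nonempty. If $F:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone and $u\in H$, then exactly one point $x^*\in S$ satisfies

$$\langle Fx^*-u,\,x^*-p\rangle\le 0,\qquad \forall p\in S. \tag{1.1}$$

For $F=I$ this point is the projection $P_Su$.

Write $J_c=(I+cT)^{-1}$. Rockafellar's proximal point algorithm $x_{n+1}=J_cx_n$ converges weakly to a point of $S$ [1], but Güler [2] showed that it need not converge strongly. Xu [3] obtained strong convergence to $P_Su$ for

$$x_{n+1}=J_{c_n}\big((1-t_n)x_n+t_nu+e_n\big) \tag{1.2}$$

under conditions that include

(C) $\ t_n\to0$ and $\sum_n t_n=\infty$.

The remaining conditions were relaxed by Song and Yang [4] and by F. Wang [5].

S. Wang [6] asked whether the vanishing parameter can be dispensed with, and considered

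$$z_n=(I-t_nF)x_n+t_nu+e_n,\qquad x_{n+1}=J_{c_n}z_n. \tag{1.3}$$

Under control conditions that do not require $t_n\to0$, it is proved there that $z_n\to x^*$ if and only if $t_n(u-Fx_n)\to0$. When $t_n\not\to0$, this criterion can hold only if $Fx^*=u$. For general data, then, (1.3) with constant parameters is not enough. One may still hope to succeed with inertial terms, more stored vectors, or a moving anchor. This suggests two questions.

*Question 1.* Can a linear method with constant coefficients converge strongly for every $T$? If so, how much of its past must it remember?

*Question 2.* Can (1.3) be run with constant $t$ and $c$, the anchor being updated by a fixed linear rule, so that it converges to $x^*$ for all $T$ and $u$?

A linear method that stores $d$ vectors $\xi_n\in H^d$ and uses $J_c$ once per step has the form

$$z_n=C\xi_n,\qquad x_n=J_cz_n,\qquad \xi_{n+1}=A\xi_n+Bx_n,\qquad y_n=C'\xi_n. \tag{1.4}$$

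Here $A,B,C,C'$ are real matrices of sizes $d\times d$, $d\times1$, $1\times d$, $1\times d$, and $y_n$ is the output. This class contains the relaxed, inertial and anchored proximal methods with constant coefficients. Methods that also evaluate $F$ take this form when $F=\eta I$.

With unlimited memory and real weights $\alpha_1,\alpha_2,\dots$, we consider

$$z_n=u+\sum_{j=1}^n\alpha_j(x_{n-j}-u),\qquad x_n=J_cz_n,\qquad n\ge0. \tag{1.5}$$

For Question 2 we fix weights $a_j\ge0$ with $\sum_{j\ge1}a_j=1$ and, starting from any $x_0\in H$, put

$$u_n=u+\sum_{j=1}^na_j(Fx_{n-j}-u),\qquad z_n=(I-tF)x_n+tu_n,\qquad x_{n+1}=J_cz_n. \tag{1.6}$$

We prove the following.

- Every method (1.4) fails to converge strongly to a zero for some $T$ (Corollary 3.3). This comes from an obstruction that applies to (1.5) with arbitrary real weights (Theorems 3.1 and 3.2).
- For nonnegative weights of sum one, (1.5) converges strongly for all $T$ if and only if $\sum_j j\alpha_j=\infty$ (Theorem 3.4).
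- For $t\le\eta/k^2$ and explicit weights depending on $k/\eta$, the method (1.6) converges strongly to $x^*$ (Theorem 3.6).

The earlier counterexamples known to us concern particular algorithms [2, 7–10]. Recently, Bauschke and Tung [11] showed that the Cesàro means of firmly nonexpansive iterates need not converge strongly. Theorem 3.1 treats a whole class of algorithms and every regular method of averaging, and its operator is a subdifferential. Linearity matters, since nonlinear projection steps can force strong convergence without a vanishing parameter [12].

Several ideas are borrowed. The polygon in Theorem 3.1 is a slowly shrinking spiral in the tradition of [7, 8]. Viewing an algorithm as a linear system in feedback with a monotone operator is standard; see [13]. The continuous-time relatives of (1.5) are nonlinear Volterra equations with completely positive kernels, whose asymptotics were studied in [14, 15]. The sufficiency half of Theorem 3.4 should be seen as a discrete counterpart of that theory, and we claim no novelty for the idea behind it. The proof of Theorem 3.6 propagates a modulus of continuity, a device familiar from nonlocal equations [16].

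## 2. Preliminaries

The assumptions on $F$ mean that $0<\eta\le k$ and

$$\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad\forall x,y\in H.$$

Expanding the square shows that, for $0<s\le\eta/k^2$,

$$\|(I-sF)x-(I-sF)y\|\le\sqrt{1-s\eta}\,\|x-y\|\le\Big(1-\frac{s\eta}2\Big)\|x-y\|. \tag{2.1}$$

Let $\mathbb D$ be the open unit disk. We write $\hat x(\zeta)=\sum_{n\ge0}x_n\zeta^n$, and we associate with (1.5) the formal power series

$$R(\zeta)=1-\sum_{j\ge1}\alpha_j\zeta^j,\qquad h(\zeta)=\frac1{R(\zeta)}=\sum_{j\ge0}h_j\zeta^j. \tag{2.2}$$

The total weight of $u$ in $z_n$ is $\beta_n=1-\sum_{j=1}^n\alpha_j$. Thus $\hat\beta(\zeta)=R(\zeta)/(1-\zeta)$, and $\sum_{m=0}^nh_{n-m}\beta_m=1$ for all $n$.

A real triangular matrix $(\mu_{nm})_{0\le m\le n}$ is called *regular* if $\sup_n\sum_m|\mu_{nm}|<\infty$, $\sum_m\mu_{nm}\to1$, and $\mu_{nm}\to0$ for each fixed $m$. The means $\sum_m\mu_{nm}x_m$ of a convergent sequence converge to its limit.

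We shall use four known lemmas.

**Lemma 2.1** (see [17]). *The mappings $J_c$ and $I-J_c$ are firmly nonexpansive, and $\operatorname{Fix}J_c=S$. If $\{z_n\}$ is bounded and $z_n-J_cz_n\to0$, then all its weak cluster points lie in $S$. Consequently, $\limsup_n\langle u-Fx^*,z_n-x^*\rangle\le0$.*

**Lemma 2.2** (see [18]). *Suppose $0\le s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\delta_n$, where $\lambda_n\in[0,1]$, $\sum_n\lambda_n=\infty$ and $\limsup_n\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3** (Herglotz; see [19]). *If $h$ is holomorphic in $\mathbb D$, $\operatorname{Re}h>0$ and $h(0)=1$, then there is a probability measure $\sigma$ on the unit circle such that*

$$h(\zeta)=\int\frac{1+\omega\zeta}{1-\omega\zeta}\,d\sigma(\omega).$$

*In particular, $h_j=2\int\omega^j\,d\sigma$ for $j\ge1$, and $(1-\rho)h(\rho)\to2\sigma(\{1\})$ as $\rho\uparrow1$.*

**Lemma 2.4** (renewal theorem; see [20]). *If $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $\sum_jj\alpha_j=\infty$, then $h_n\ge0$ and $h_n\to0$.*

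## 3. Main Results

We begin with the construction on which all our impossibility results rest.

**Theorem 3.1.** *Suppose that $R$ converges and has positive real part in $\mathbb D$, and that $R(\rho)/(1-\rho)$ does not tend to $+\infty$ as $\rho\uparrow1$. Let $c>0$ and let $(\mu_{nm})$ be regular. Then there is a Lipschitzian convex function on $\ell^2$, attaining its minimum, with the following property. If $T$ is its subdifferential and $u=0$, then the sequence (1.5) is bounded, but neither $\{x_n\}$ nor the sequence of means $\bar x_n=\sum_m\mu_{nm}x_m$ converges strongly.*

*Proof.* After rescaling the function we may take $c=1$, and we write $J=J_1$. We work in $H=L^2(\mathbb R)$, which is isometric to $\ell^2$. Apply Lemma 2.3 to $h=1/R$. The hypothesis gives $\tau:=\sigma(\{1\})>0$.

*Step 1.* We claim that, for every $T$, the method (1.5) with $u=0$ is the iteration of a nonexpansive mapping on a larger space.

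Let $\mathcal H=L^2(\sigma;H_{\mathbb C})$, regarded as a real Hilbert space, where $H_{\mathbb C}$ is the complexification of $H$. Identify the elements of $H$ with constant functions, and put $E\psi=\operatorname{Re}\int\psi\,d\sigma\in H$. Then $E$ is the orthogonal projection onto $H$. Define

$$(\Phi\psi)(\omega)=\omega\big(\psi(\omega)-2(I-J)E\psi\big). \tag{3.1}$$

Given $\psi,\psi'$, put $z=E\psi-E\psi'$ and $w=(I-J)E\psi-(I-J)E\psi'$. Firm nonexpansiveness of $I-J$ yields

$$\|\Phi\psi-\Phi\psi'\|^2=\|\psi-\psi'\|^2-4\langle z,w\rangle+4\|w\|^2\le\|\psi-\psi'\|^2.$$

Now let $w_n=z_n-x_n=(I-J)z_n$. Equation (1.5) says that $R\hat x=-\hat w$. Hence $\hat x=-h\hat w$ and $z_n=-\sum_{m<n}h_{n-m}w_m$. The functions $\psi_n(\omega)=-2\sum_{m<n}\omega^{n-m}w_m$ therefore satisfy

$$\psi_0=0,\qquad \psi_{n+1}=\Phi\psi_n,\qquad x_n=JE\psi_n. \tag{3.2}$$

*Step 2.* We construct a bounded nonconvergent polygon along which a convex function descends at any sufficiently rapidly decreasing speeds.

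The functions $v(s)=(4/\pi)^{1/4}e^{-2(\,\cdot\,-s)^2}$ satisfy $\langle v(s),v(s')\rangle=e^{-(s-s')^2}$. For $i\ge0$, put

$$s_i=\sum_{l=1}^i\frac1l,\qquad\theta_i=\exp\Big(-2\sum_{l=1}^i\frac1{l^2}\Big),\qquad p_i=\theta_iv(s_i).$$

Let $d_i=p_i-p_{i-1}$ for $i\ge1$, and let $\theta=\lim_i\theta_i>0$. Then $\|p_i\|\le1$, $0<\|d_i\|\le2$, $d_i\to0$, and

$$\lim_{i\to\infty}\lim_{j\to\infty}\|p_i-p_j\|=\sqrt2\,\theta. \tag{3.3}$$

If $j>i\ge1$, then $D:=s_j-s_i\ge1/(2i)$. Hence

$$\langle d_i,p_j\rangle=\theta_j\theta_{i-1}\big(e^{-2/i^2-D^2}-e^{-(D+1/i)^2}\big)\ge0.$$

Also,

$$\gamma_i:=-\langle d_i,p_i\rangle=\theta_i\theta_{i-1}\big(e^{-1/i^2}-e^{-2/i^2}\big)\in(0,1).$$

With the convention $p_\infty=0$, we conclude that

$$\langle d_i,p_j-p_i\rangle\ge\gamma_i,\qquad i<j\le\infty. \tag{3.4}$$

Take any positive numbers $\delta_i$ such that

$$\delta_{i+1}\le\tfrac18\,\delta_i\min\{\gamma_i,\|d_i\|^2\},\qquad i\ge1, \tag{3.5}$$

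and define

$$\phi_i=\sum_{l>i}\delta_l\|d_l\|^2,\qquad \ell_i(x)=\phi_i-\delta_i\langle d_i,x-p_i\rangle,\qquad f=\max\Big\{0,\ \sup_{i\ge1}\ell_i\Big\}.$$

By (3.5), $\phi_i\le8\delta_{i+1}\le\delta_i\gamma_i$ for $i\ge1$. The values of $\ell_i$ at the vertices are as follows.

- For $i<j\le\infty$, (3.4) gives $\ell_i(p_j)\le0$.
- By definition, $\ell_i(p_i)=\phi_i$ and $\ell_i(p_{i-1})=\phi_{i-1}$.
- For $j\le i-2$, we have $\ell_i(p_j)\le\phi_i+4\delta_i\le\phi_i+\delta_{i-1}\|d_{i-1}\|^2\le\phi_j$.

Thus $f$ is convex and Lipschitzian, $f(0)=0=\min f$, and $f(p_j)=\phi_j$. The functions $f\ge\ell_i$ agree at both ends of $[p_{i-1},p_i]$, so by convexity they agree on this segment. Hence $-\delta_id_i$ is a subgradient of $f$ at each of its points.

Set $Tx=\partial f(x+p_0)$ and $q_i=p_i-p_0$. Then

$$J(x-\delta_id_i)=x,\qquad\forall x\in[q_{i-1},q_i]. \tag{3.6}$$

*Step 3.* We choose the speeds $\delta_i$.

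Let $\chi=\tau^{-1}\mathbf 1_{\{1\}}$ and $\Omega_n(\omega)=\omega+\dots+\omega^n$, with $\Omega_0=0$. Then $\omega\chi=\chi$ and $\int\chi\,d\sigma=1$. By dominated convergence, $\Omega_n/n\to\tau\chi$ in $L^2(\sigma)$. Put

$$K=\sup_n\sum_m|\mu_{nm}|\ge1,\qquad \varepsilon=\frac{\theta}{2K},\qquad \epsilon_i=\frac{2^{-i}\varepsilon}{5\|\chi\|}.$$

We select positive integers $N_1,N_2,\dots$ in turn. Write $n_0=0$, $n_i=N_1+\dots+N_i$, and

$$\delta_i=\frac{1-2\epsilon_i}{2\tau N_i},\qquad\lambda_{i,n}=\epsilon_i+\delta_i\Big(1+2\operatorname{Re}\int\Omega_n\,d\sigma\Big).$$

Since $\int\Omega_n\,d\sigma=\tau n+o(n)$, we have

$$\max_{0\le n<N_i}\Big|\lambda_{i,n}-\epsilon_i-(1-2\epsilon_i)\frac n{N_i}\Big|\longrightarrow0\qquad(N_i\to\infty).$$

We can therefore take each $N_i$ so large that (3.5) holds and

(a) $\lambda_{i,n}\in[0,1]$ for $0\le n<N_i$;

(b) $\|2\delta_i\Omega_{N_i}-(1-2\epsilon_i)\chi\|\le\epsilon_i\|\chi\|/2$;

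(c) $\sum_{m<n_{i-1}}|\mu_{n_i-1,m}|\le1/i$.

None of these conditions involves $T$. Let $T$ be the operator of Step 2 for these $\delta_i$.

*Step 4.* We claim that

$$\operatorname{dist}\big(x_m,[q_{i-1},q_i]\big)\le\varepsilon\qquad\text{whenever }n_{i-1}\le m<n_i. \tag{3.7}$$

Fix $i$ and define

$$\Psi_n=\chi\,(q_{i-1}+\epsilon_id_i)+2\delta_i\Omega_n\,d_i\in\mathcal H,\qquad0\le n\le N_i.$$

For $n<N_i$ we have $E\Psi_n=q_{i-1}+\lambda_{i,n}d_i-\delta_id_i$. By (a) and (3.6),

$$JE\Psi_n=q_{i-1}+\lambda_{i,n}d_i\in[q_{i-1},q_i],\qquad (I-J)E\Psi_n=-\delta_id_i.$$

Since $\omega(\Omega_n+1)=\Omega_{n+1}$, it follows that $\Phi\Psi_n=\Psi_{n+1}$. Moreover, (b) and $\|d_i\|\le2$ give

$$\|\Psi_0-\chi q_{i-1}\|\le2\epsilon_i\|\chi\|,\qquad\|\Psi_{N_i}-\chi q_i\|\le3\epsilon_i\|\chi\|.$$

As $\psi_0=\chi q_0=0$ and $\Phi$ is nonexpansive, induction on $i$ yields

$$\|\psi_{n_i}-\chi q_i\|\le5\|\chi\|\sum_{l\le i}\epsilon_l,\qquad \|\psi_{n_{i-1}+n}-\Psi_n\|\le\varepsilon\quad(0\le n<N_i).$$

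Applying the nonexpansive mapping $JE$ and using (3.2), we obtain (3.7).

*Step 5.* We claim that the means do not converge.

By (3.7), $\{x_n\}$ is bounded and $\|x_m-q_i\|\le3$ for all $m$ and $i$. For $n_{i-1}\le m<n_i$ we have the better bound $\|x_m-q_i\|\le\varepsilon+\|d_i\|$. Together with (c) and regularity, this gives

$$\limsup_{i\to\infty}\|\bar x_{n_i-1}-q_i\|\le K\varepsilon=\frac\theta2.$$

In view of (3.3), $\{\bar x_n\}$ is not a Cauchy sequence. Hence $\{x_n\}$ does not converge either. ∎

The next result makes no assumption on the signs or the growth of the weights.

**Theorem 3.2.** *Let $\alpha_j\in\mathbb R$ and $c>0$. Suppose that, for every $H$ and every $T$ with $S\ne\emptyset$, the sequence (1.5) with $u=0$ converges strongly to a point of $S$. Then $R$ converges and has positive real part in $\mathbb D$, and*

$$\lim_{\rho\uparrow1}\,(1-\rho)\sum_{n\ge0}\beta_n\rho^n=0,\qquad\lim_{\rho\uparrow1}\,\sum_{n\ge0}\beta_n\rho^n=+\infty. \tag{3.8}$$

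*In particular, $\sum_jj|\alpha_j|=\infty$.*

*Proof.* On the real Hilbert space $\mathbb C$, consider $T_\lambda x=\lambda(x-1)/c$ with $\operatorname{Re}\lambda>0$. Its only zero is $1$. Since $z_n-x_n=\lambda(x_n-1)$, we have the formal identity

$$\big(R(\zeta)+\lambda\big)\hat x(\zeta)=\frac\lambda{1-\zeta}. \tag{3.9}$$

By assumption $x_n\to1$, so $\hat x$ is holomorphic in $\mathbb D$, and $\hat x(0)\ne0$. Thus $R$ converges near $0$, extends meromorphically to $\mathbb D$, and does not take the value $-\lambda$ there.

As $\lambda$ is arbitrary, $R$ omits the open left half-plane. It therefore has no poles in $\mathbb D$, and $R(0)=1$ gives $\operatorname{Re}R>0$.

Next, $(1-\rho)\hat x(\rho)\to1$, so (3.9) shows that $R(\rho)\to0$. Theorem 3.1 shows that $R(\rho)/(1-\rho)\to+\infty$. These are the two assertions of (3.8). They are incompatible if $\sum_jj|\alpha_j|<\infty$, because $R$ is then continuously differentiable on $[0,1]$. ∎

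Condition (3.8) is condition (C) for the weights $\beta_n$, understood in the sense of Abel. For methods with finitely many stored vectors we obtain a negative answer to Question 1, whatever linear output is used.

**Corollary 3.3.** *For every method (1.4) there is a maximal monotone operator $T$ with $S\neq\emptyset$ such that, starting from $\xi_0=0$, the output $y_n$ does not converge strongly to a zero of $T$. One can take $T$ to be either a strongly monotone affine mapping of the plane or the subdifferential of a Lipschitzian convex function on $\ell^2$.*

*Proof.* With $\xi_0=0$, the sequence $\{x_n\}$ satisfies (1.5) for $u=0$, and $\hat y=G\hat x$, where

$$R(\zeta)=1-\zeta C(I-\zeta A)^{-1}B,\qquad G(\zeta)=\zeta C'(I-\zeta A)^{-1}B.$$

Both functions are rational with real coefficients.

Suppose that $y_n\to1$ for all the operators $T_\lambda$, since otherwise we are done. By (3.9), the rational function $(1-\zeta)\hat y=\lambda G/(R+\lambda)$ then has no pole in $\mathbb D$ and tends to $1$ as $\zeta\uparrow1$. In particular, $G\not\equiv0$. Dividing the expressions for $\lambda=1$ and $\lambda=2$ gives $(R+2)/(2R+2)\to1$. Hence $R(1)=0$, and then $G(1)=1$.

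If $\operatorname{Re}R<0$ somewhere in $\mathbb D$, this also happens at a point $\zeta_0\in\mathbb D$ where $G$ is finite and nonzero. The choice $\lambda=-R(\zeta_0)$ would then produce a pole. So, as before, $R$ is holomorphic with positive real part in $\mathbb D$. Being rational and vanishing at $1$, it also has $R(\rho)/(1-\rho)$ bounded as $\rho\uparrow1$. Thus Theorem 3.1 applies.

Write $G=\sum_j\pi_j\zeta^j\big/\sum_j\kappa_j\zeta^j$ as a quotient of real polynomials with $\sum_j\pi_j=\sum_j\kappa_j=1$. For every $T$ and all large $n$,

$$\sum_j\pi_jx_{n-j}=\sum_j\kappa_jy_{n-j}.$$

The left side is a regular mean of $\{x_n\}$. Theorem 3.1 provides a subdifferential for which it diverges, and then $\{y_n\}$ diverges as well. ∎

Since the counterexample starts from $\xi_0=0$, it applies to every initialization that is linear in the starting point and the anchor. For nonnegative weights, the obstruction just found is the only one.

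**Theorem 3.4.** *Let $\alpha_j\ge0$, $\sum_j\alpha_j=1$ and $c>0$. The sequence (1.5) converges strongly for all $H$, all $u$ and all $T$ with $S\ne\emptyset$ if and only if*

$$\sum_{j\ge1}j\alpha_j=\infty. \tag{3.10}$$

*In that case $x_n\to P_Su$. This remains true if $x_0$ is arbitrary and (1.5) is imposed only for $n\ge1$.*

*Proof.* We have $\operatorname{Re}R>0$ in $\mathbb D$ and $R(\rho)/(1-\rho)\to\sum_jj\alpha_j$ as $\rho\uparrow1$. So Theorem 3.1 proves that (3.10) is necessary.

Conversely, assume (3.10), let $x_0$ be arbitrary, and put $p=P_Su$. Set $x_m=u$ for $m<0$, so that $z_n=\sum_{j\ge1}\alpha_jx_{n-j}$. By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,\|u-p\|\}$. Since $\alpha_j\ge0$, induction also gives the comparison principle

$$s_n\le\sum_{j=1}^n\alpha_js_{n-j}+\varphi_n\quad(n\ge0)\qquad\Longrightarrow\qquad s_n\le\sum_{m=0}^nh_{n-m}\varphi_m. \tag{3.11}$$

The numbers $D_n=\|x_n-x_{n-1}\|$ satisfy $D_n\le\sum_{j=1}^n\alpha_jD_{n-j}$ for $n\ge2$. By (3.11) and Lemma 2.4, $D_n\le h_nD_0+h_{n-1}D_1\to0$. Dominated convergence now yields

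$$\|z_n-J_cz_n\|\le\sum_{j\ge1}\alpha_j\|x_{n-j}-x_n\|\longrightarrow0.$$

By Lemma 2.1, the numbers $\delta_n=2\langle u-p,z_n-p\rangle$, $n\ge1$, have $\limsup_n\delta_n\le0$.

Put $s_n=\|x_n-p\|^2$ and $\delta_0=s_0$. Using the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and convexity, we get

$$s_n\le\sum_{j=1}^n\alpha_js_{n-j}+\beta_n\delta_n,\qquad n\ge0.$$

Hence $s_n\le\sum_{m=0}^nh_{n-m}\beta_m\delta_m$. The coefficients $h_{n-m}\beta_m$ are nonnegative, have sum one, and tend to zero for each fixed $m$. Therefore $s_n\to0$. ∎

Taking $\alpha_1=1-t$ and $\alpha_{j+1}=ta_j$ gives the following consequence.

**Corollary 3.5.** *Let $F=I$, $0<t\le1$ and $c>0$. The sequence (1.6) converges strongly for all $H$, $u$, $x_0$ and all $T$ with $S\neq\emptyset$ if and only if $\sum_jja_j=\infty$. The limit is then $P_Su$.*

We now answer Question 2 for a general operator $F$.

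**Theorem 3.6.** *Let $T$ be maximal monotone with $S\ne\emptyset$, and let $F$ be $k$-Lipschitzian and $\eta$-strongly monotone. Let $c>0$, $0<t\le\eta/k^2$, $b\ge48k/\eta$, and*

$$r_j=\frac b{b+\ln(j+1)}\quad(j\ge0),\qquad a_j=r_{j-1}-r_j\quad(j\ge1). \tag{3.12}$$

*Then, for all $u,x_0\in H$, the sequences generated by (1.6) satisfy $x_n\to x^*$, $z_n\to x^*$ and $u_n\to Fx^*$ strongly, where $x^*$ solves (1.1).*

*Proof.* We divide the argument into four steps.

*Step 1.* We claim that, for $1\le L\le m$,

$$\sum_{j=1}^La_j\sqrt j\le\frac{3r_L\sqrt L}b,\qquad \sum_{j=1}^m(a_j-a_{j+L})\sqrt j\le\frac{5r_L\sqrt L}b,\qquad r_m-r_{m+L}\le\frac{r_L}b\sqrt{\frac L{m+1}}. \tag{3.13}$$

The function $r(s)=b/(b+\ln(1+s))$ is convex and decreasing, and $(1+s)^{1/b}r(s)$ is nondecreasing. Hence $\{a_j\}$ decreases, and

$$a_j\le\frac b{j(b+\ln j)^2}\le\frac{r_{j-1}}{bj},\qquad\qquad r_{j-1}\le r_L\Big(\frac{2L}j\Big)^{1/b}\quad(1\le j\le L). \tag{3.14}$$

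The first sum in (3.13) is therefore at most $r_L\sqrt L\,2^{1/b}/\big(b(\tfrac12-\tfrac1b)\big)\le3r_L\sqrt L/b$. The second sum exceeds the first by at most

$$\sum_{j>L}a_j\big(\sqrt j-\sqrt{j-L}\big)\le\frac{r_LL}b\sum_{j>L}j^{-3/2}\le\frac{2r_L\sqrt L}b.$$

Finally, $r_m-r_{m+L}\le La_{m+1}\le r_LL/(b(m+1))$, which implies the third inequality.

*Step 2.* We record two identities.

Put $g_n=Fx_n-u$ and $\Lambda_n=Fx_n-u_n$. Then $z_n=x_n-t\Lambda_n$ and

$$\Lambda_n=r_ng_n+\sum_{j=1}^na_j(g_n-g_{n-j}).$$

Consequently,

$$z_n=(I-t_nF)x_n+t_nu+e_n,\qquad t_n=tr_n,\quad e_n=-t\sum_{j=1}^na_j(g_n-g_{n-j}). \tag{3.15}$$

For $n=m+L$, split the sum in $\Lambda_n$ at $j=L$ and use $\sum_{j=1}^ma_{j+L}=r_L-r_n$. This gives

$$\Lambda_n-\Lambda_m=r_L(g_n-g_m)+\Gamma, \tag{3.16}$$

where

$$\Gamma=(r_n-r_m)g_m+\sum_{j=1}^La_j(g_n-g_{n-j})-\sum_{j=1}^m(a_j-a_{j+L})(g_m-g_{m-j}).$$

*Step 3.* We claim that there is $M>0$ such that

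$$\|x_n-x^*\|\le\frac M4,\qquad\|x_n-x_{n-L}\|\le M\sqrt{\frac L{n+1}},\qquad 0\le L\le n. \tag{3.17}$$

Choose $n_0\ge1$ so that $t\eta r_n(n+2)\ge4$ for $n\ge n_0$. Then choose $M$ so large that (3.17) holds for $n\le n_0$ and $\|Fx^*-u\|\le\eta M/16$.

Suppose that (3.17) holds up to some $n\ge n_0$. Then $\|g_m\|\le kM/2$ for $m\le n$. By (3.13),

$$\|e_n\|\le\frac{tkM}{\sqrt{n+1}}\sum_{j=1}^na_j\sqrt j\le\frac{3kMt_n}b\le\frac{\eta Mt_n}{16}. \tag{3.18}$$

From (2.1) and (3.15) we obtain

$$\|x_{n+1}-x^*\|\le\|z_n-x^*\|\le\Big(1-\frac{\eta t_n}2\Big)\frac M4+\frac{\eta Mt_n}{16}+\frac{\eta Mt_n}{16}=\frac M4.$$

It remains to bound $\|x_{n+1}-x_{n+1-L}\|$ for $1\le L\le n+1$. If $L>n/2$, this distance is at most $M/2\le M\sqrt{L/(n+2)}$.

Otherwise $m=n-L\ge L$ and $n+1\le2(m+1)$. Write $W=M\sqrt{L/(n+1)}$. The inequalities (3.13) and the induction hypothesis give

$$\|\Gamma\|\le\frac{kr_LW}b\Big(\frac{\sqrt2}2+3+5\sqrt2\Big)\le\frac{12kr_LW}b\le\frac{\eta r_LW}4.$$

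Using (3.16), (2.1) with $s=tr_L$, and $r_L\ge r_n$, we find

$$\begin{aligned}
\|x_{n+1}-x_{m+1}\|&\le\|(I-tr_LF)x_n-(I-tr_LF)x_m\|+t\|\Gamma\|\\
&\le\Big(1-\frac{t\eta r_L}4\Big)W\le\frac{n+1}{n+2}\,W\le M\sqrt{\frac L{n+2}}.
\end{aligned}$$

This completes the induction.

*Step 4.* We claim that $x_n\to x^*$.

We have $t_n\sim tb/\ln n$, so $t_n\to0$ and $\sum_nt_n=\infty$. The first inequalities in (3.18) and (3.14) give

$$\|e_n\|=O\big((\ln n)^{-2}\big)=o(t_n).$$

Thus $z_n-x_n\to0$ by (3.15), while $x_{n+1}-x_n\to0$ by (3.17). Hence $z_n-J_cz_n\to0$, and Lemma 2.1 yields $\limsup_n\langle u-Fx^*,z_n-x^*\rangle\le0$. By (2.1) and (3.15),

$$\|x_{n+1}-x^*\|^2\le(1-\eta t_n)\|x_n-x^*\|^2+2t_n\Big\langle u-Fx^*+\frac{e_n}{t_n},\,z_n-x^*\Big\rangle.$$

Lemma 2.2 gives $x_n\to x^*$. Therefore $z_n\to x^*$ and $u_n=Fx_n+(z_n-x_n)/t\to Fx^*$. ∎

*Remark 3.7.* In Theorem 3.6 the quantity $t(u_n-Fx_n)$, which corresponds to the criterion of [6], tends to zero for all data, although $t$ is constant. No coefficient in (1.6) depends on $n$. The total weight $r_n$ of the original anchor does decay, and Theorem 3.2 shows that such decay, in the sense of Abel, cannot be avoided in (1.5).

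For weights of mixed sign we have proved only necessary conditions. Methods that use several resolvents per step are not covered by Corollary 3.3.

The following example shows that Corollary 3.5 does not extend to all strongly monotone $F$. It explains why Theorem 3.6 uses weights with such slowly decaying tails.

*Example 3.8.* Let $H=\mathbb C$, $0<\eta<k$ and $Fx=ke^{i\vartheta}x$, where $\vartheta=\arccos(\eta/k)$. Choose $\nu$ with $1-2\vartheta/\pi<\nu<1$, and define the weights by

$$\sum_{j\ge1}a_j\zeta^j=1-(1-\zeta)^\nu.$$

They are positive, have sum one, and have infinite mean.

Fix any $t,c>0$, and take $\varphi\in(0,\pi/2)$ with $\vartheta+\nu\varphi>\pi/2$. For small $s>0$, the point $\zeta_0=1-se^{i\varphi}$ lies in $\mathbb D$, and

$$\lambda=-(1-\zeta_0)-tke^{i\vartheta}\zeta_0(1-\zeta_0)^\nu$$

satisfies $\operatorname{Re}\lambda=-tks^\nu\cos(\vartheta+\nu\varphi)+O(s)>0$. So $Tx=\lambda x/c$ is maximal monotone with $S=\{0\}$. For $u=0$ and $x_0=1$, the recursion (1.6) becomes

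$$\big[1+\lambda-\zeta+tke^{i\vartheta}\zeta(1-\zeta)^\nu\big]\hat x(\zeta)=1+\lambda.$$

The bracket vanishes at $\zeta_0$. Hence $\hat x$ cannot converge throughout $\mathbb D$, and $\{x_n\}$ is unbounded.

## References

[1] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[2] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[3] H. K. Xu, "A regularization method for the proximal point algorithm," *Journal of Global Optimization*, vol. 36, pp. 115–125, 2006.

[4] Y. Song and C. Yang, "A note on a paper 'A regularization method for the proximal point algorithm'," *Journal of Global Optimization*, vol. 43, pp. 171–174, 2009.

[5] F. H. Wang, "A note on the regularized proximal point algorithm," *Journal of Global Optimization*, vol. 50, pp. 531–535, 2011.

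[6] S. Wang, "A modified regularization method for the proximal point algorithm," *Journal of Applied Mathematics*, vol. 2012, Article ID 567948, 2012.

[7] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[8] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[9] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[10] M. N. Bùi and P. L. Combettes, "The Douglas–Rachford algorithm converges only weakly," *SIAM Journal on Control and Optimization*, vol. 58, pp. 1118–1120, 2020.

[11] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[12] M. V. Solodov and B. F. Svaiter, "Forcing strong convergence of proximal point iterations in a Hilbert space," *Mathematical Programming*, vol. 87, pp. 189–202, 2000.

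[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[14] J.-B. Baillon and Ph. Clément, "Ergodic theorems for nonlinear Volterra equations in Hilbert space," *Nonlinear Analysis*, vol. 5, pp. 789–801, 1981.

[15] Ph. Clément and J. A. Nohel, "Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels," *SIAM Journal on Mathematical Analysis*, vol. 12, pp. 514–535, 1981.

[16] A. Kiselev, F. Nazarov, and A. Volberg, "Global well-posedness for the critical 2D dissipative quasi-geostrophic equation," *Inventiones Mathematicae*, vol. 167, pp. 445–453, 2007.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[18] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

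[19] P. L. Duren, *Univalent Functions*, Springer, 1983.

[20] P. Erdős, W. Feller, and H. Pollard, "A property of power series with positive coefficients," *Bulletin of the American Mathematical Society*, vol. 55, pp. 201–204, 1949.
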